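# Short proofs of the wavelet and shearlet inpainting guarantees for curvilinear singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Labate and Rodriguez Ayllon proved that a band-pass filtered singularity on a smooth simple closed curve of nonvanishing curvature can be recovered asymptotically after a thin horizontal strip is erased. Their four theorems treat $\ell^1$ minimization and thresholding in smooth band-limited Parseval frames of wavelets and shearlets. We give short, self-contained proofs of all four, using neither stationary phase asymptotics nor estimates of inner products between masked frame elements. Let $h_j$ be the half-width of the strip at scale $j$. For $\ell^1$ minimization, wavelets give exact recovery when $2^{2j}h_j$ is small, and shearlets give vanishing relative error when $h_j=o(2^{-j})$, without the damping of the mask used in the original proof. For thresholds at most $2^{-j}$, it suffices in both frames that $h_j\to0$.

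*Keywords:* Inpainting; $\ell^1$ minimization; Thresholding; Shearlets; Wavelets; Curvilinear singularities.

## 1. Introduction

Inpainting is the task of restoring an image from which some region has been erased. A widely used approach fixes a representation in which the image is expected to be sparse and looks for a completion with few large coefficients [6]. It is then natural to ask how wide a gap a given representation can tolerate.

King, Kutyniok and Zhuang [10] studied this question for a line singularity, using the clustered sparsity and cluster coherence of Donoho and Kutyniok [4]. Their analysis was extended to other shearlet systems in [7] and to simultaneous separation and inpainting in [3]. Guo, Labate and Rodriguez Ayllon [9] treated curved singularities; see also the thesis [11]. Theirs is the only proof we know for curves.

The hardest result in [9] concerns $\ell^1$ minimization with shearlets. Its proof locates the significant coefficients by stationary phase, counts the significant shears at each position, and estimates the coherence of the resulting cluster with the mask. To absorb a loss in this count, the mask is multiplied by a small power of its width. The thresholding theorems are proved by further oscillatory integral estimates.

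In this paper we reprove the four theorems of [9]. The main change is that *the shearlets that meet the strip are left out of the cluster*. The remaining ones barely interact with a function supported in the strip, so no coherence estimate is needed. The price is the $\ell^1$ mass of the omitted coefficients. At scale $j$ the curve carries mass $O(2^{3j/2})$ per unit length, and a strip of half-width $h$ contains a length $O(h^{1/2})$ of the curve. The product is small compared with the norm $2^j$ of the image when $h=o(2^{-j})$, which is the condition in [9]. The other three theorems follow from size estimates alone.

Several ingredients are known, although we prove them here. Lemma 2 is the standard $\ell^1$ argument used in [4, 10], and the limit in Lemma 1(i) is of Agmon–Hörmander type [1]. The proof of Theorem 1 is a version of Logan's phenomenon, as explained in [5]. The concentration of directional coefficients along a curve is central to [4, 9], and we express it through a phase space distance in the spirit of [2, 12].

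Section 2 states the theorems and Section 3 contains three lemmas. Wavelets are treated in Section 4 and shearlets in Section 5.

### 1.1. Notation

Points $x\in\mathbb R^2$ are columns, frequencies $\xi$ are rows, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. We write $\|\cdot\|_1$ for the norm of $\ell^1$ and $\|\cdot\|_{L^1}$ for that of $L^1(\mathbb R^2)$. The constants in $\lesssim$ and $\simeq$ may depend on the curve, its density, the frame and a decay order $n$, but on nothing else.

For a Parseval frame $\{e_\lambda\}$ of $L^2(\mathbb R^2)$, the analysis operator $F^*f=(\langle f,e_\lambda\rangle)_\lambda$ is an isometry into $\ell^2$. Its adjoint $F$ is a contraction, and $FF^*$ is the identity. In particular $\|f\|_2\le\|F^*f\|_1$.

A *bounded family of bumps* is a family of smooth functions supported in one compact set, whose derivatives of each order are uniformly bounded. Integration by parts gives, uniformly over such a family,
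$$|\check a(x)|\lesssim(1+|x|)^{-n}\qquad\text{for every }n. \tag{1}$$

### 1.2. The wavelet and shearlet frames

We use the frames of [9]. Let $W$ be a smooth even function supported in $[-\frac12,\frac12]^2\setminus[-\frac1{16},\frac1{16}]^2$, with $\sum_{m\in\mathbb Z}|W(4^{-m}\xi)|^2=1$ for $\xi\ne0$, and put $w=\check W$. The Parseval frame of wavelets $\Phi$ consists of
$$\phi_{m,k}(x)=4^m w(4^mx+k),\qquad m\in\mathbb Z,\ k\in\mathbb Z^2 .$$

The Parseval frame of shearlets $\Psi$ is constructed in [8], and its defining formulas are recalled in Appendix A. The coarse-scale elements and those of scale $0$ have Fourier support in $[-\frac12,\frac12]^2$. The others are indexed by $\lambda=(m,\nu,\ell,k)$, with scale $m\ge1$, cone $\nu\in\{1,2\}$, shear $|\ell|\le2^m$ and position $k\in\mathbb Z^2$. Their Fourier transforms are supported in $\operatorname{supp}W(4^{-m}\cdot)$. Put
$$D^{(1)}_{m,\ell}=\begin{pmatrix}4^m&2^m\ell\\0&2^m\end{pmatrix},\qquad D^{(2)}_{m,\ell}=\begin{pmatrix}2^m&0\\2^m\ell&4^m\end{pmatrix}.$$
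Let $D_\lambda=D^{(\nu)}_{m,\ell}$ if $|\ell|<2^m$. For the boundary shearlets, which have $\ell=\pm2^m$ and are assigned $\nu=1$, let $D_\lambda=2D^{(1)}_{m,\ell}$. In all cases
$$\det D_\lambda\simeq 8^m,\qquad \|D_\lambda\|\lesssim4^m,\qquad\|D_\lambda^{-1}\|\lesssim2^{-m}. \tag{2}$$
As checked in Appendix A,
$$\psi_\lambda(x)=(\det D_\lambda)^{1/2}\,\check a_\lambda(D_\lambda x+k), \tag{3}$$
where the $a_\lambda$ form a bounded family of bumps and
$$\operatorname{supp}a_\lambda\subset\{\eta\in[-1,1]^2:\ |\eta_\nu|\ge\tfrac1{64}\}. \tag{4}$$

## 2. Main results

### 2.1. The model and the two reconstructions

Let $S\subset[-1,1]^2$ be a smooth simple closed curve of nonvanishing curvature, parametrized by arc length as $\gamma=(\gamma_1,\gamma_2):\mathbb R/L\mathbb Z\to S$. Integrals in $t$ are taken over $\mathbb R/L\mathbb Z$. Given a smooth real density $g\not\equiv0$, define
$$\langle\mathcal T,\varphi\rangle=\int\varphi(\gamma(t))g(t)\,dt,\qquad\widehat{\mathcal T_j}(\xi)=W(4^{-j}\xi)\widehat{\mathcal T}(\xi).$$
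Throughout, $j\ge2$. Let $P_j$ be multiplication by the indicator function of the strip $\mathcal M_j=\{x:|x_2|\le h_j\}$. The observed image is $f_j=\mathcal T_j-P_j\mathcal T_j$.

The *$\ell^1$ reconstruction* $R_j^\ell$ is any minimizer of $\|F^*R\|_1$ among the $R\in L^2(\mathbb R^2)$ that agree with $f_j$ outside $\mathcal M_j$.

For *thresholding* at level $\sigma_j$, let $I_j=\{\lambda:|(F^*f_j)_\lambda|\ge\sigma_j\}$. Two outputs appear in [9], namely $F\mathbb 1_{I_j}F^*\mathcal T_j$ in its Section 2.1 and $F\mathbb 1_{I_j}F^*f_j$ in its Algorithm 1. We let $R_j^\tau$ denote either one.

The following theorems hold in this model and are numbered as in [9].

**Theorem 1.** *For the wavelet frame $\Phi$ there is $c_0>0$ such that $R_j^\ell=\mathcal T_j$ whenever $h_j\le c_02^{-2j}$. In particular, if $h_j=o(2^{-2j})$, then $\|R_j^\ell-\mathcal T_j\|_2/\|\mathcal T_j\|_2\to0$.*

**Theorem 2.** *For the wavelet frame $\Phi$, if $0\le\sigma_j\le2^{-j}$ and $h_j\to0$, then $\|R_j^\tau-\mathcal T_j\|_2/\|\mathcal T_j\|_2\to0$.*

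**Theorem 3.** *For the shearlet frame $\Psi$ and all large $j$,*
$$\frac{\|R_j^\ell-\mathcal T_j\|_2}{\|\mathcal T_j\|_2}\lesssim(2^jh_j)^{1/2}+2^{-j/4}.$$
*In particular, the left side tends to $0$ if $h_j=o(2^{-j})$.*

**Theorem 4.** *For the shearlet frame $\Psi$, if $0\le\sigma_j\le2^{-j}$ and $h_j\to0$, then $\|R_j^\tau-\mathcal T_j\|_2/\|\mathcal T_j\|_2\to0$.*

**Remark 1.** In [9], Theorems 2 and 4 assume $\sigma_j\le2^{-4j}$, together with $h_j=o(2^{-j})$ and $h_j=o(2^{-3j/4})$ respectively. Theorem 3 is proved there with $P_j$ replaced by $h_j^{\Delta_0}P_j$, for a small $\Delta_0>0$. We use only that $R_j^\ell-\mathcal T_j$ vanishes outside the strip and that $\|F^*R_j^\ell\|_1\le\|F^*\mathcal T_j\|_1$, so that version is covered too.

Theorems 2 and 4 hold because the strip contains a vanishing fraction of the energy. They do not say that thresholding fills the gap. Curvature enters their proofs only to ensure that $S$ meets the line $x_2=0$ in a set of length zero.

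## 3. Preliminary lemmas

We need two facts about the curve. First, since $S$ is smooth and simple,
$$|\gamma(t)-\gamma(t')|\gtrsim\operatorname{dist}(t,t'). \tag{5}$$
Second, wherever $\gamma_2'=0$, the vector $\gamma''$ is vertical and nonzero. Hence $\gamma_2$ has finitely many zeros, each of order at most two. Let $Z$ consist of these zeros and the point $0$, which is added so that $Z\neq\emptyset$. Put $\rho(t)=\operatorname{dist}(t,Z)$. Taylor's formula near the zeros and compactness away from them give
$$\rho(t)^2\lesssim|\gamma_2(t)|. \tag{6}$$

For either frame, let $\Lambda_j$ be the set of indices of scale $j-1$, $j$ or $j+1$. By the support condition on $W$, the sequence $F^*\mathcal T_j$ vanishes outside $\Lambda_j$.

**Lemma 1.**

(i) $\|\mathcal T_j\|_2\simeq2^j$ *for large* $j$.

(ii) $\|\mathcal T_j\|_{L^1}\lesssim1$ *and* $\|\mathcal T_j\|_\infty\lesssim4^j$.

(iii) *If $h_j\to0$, then* $\|P_j\mathcal T_j\|_2=o(2^j)$.

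*Proof.* Put $R=4^j$.

(i) Let $\hat K=|W|^2$. By Plancherel's theorem,
$$R^{-1}\|\mathcal T_j\|_2^2=\int\!\!\int_{|s|\le RL/2}K\big(R(\gamma(t+s/R)-\gamma(t))\big)\,g(t)\,g(t+s/R)\,ds\,dt .$$
By (5) the integrand is $O((1+|s|)^{-2})$. Dominated convergence and Fourier inversion show that the right side tends to
$$\int g(t)^2\int_{\mathbb R}K(s\gamma'(t))\,ds\,dt=\int g(t)^2\int_{\mathbb R}|W(r\gamma'(t)^\perp)|^2\,dr\,dt .$$
This is positive, because $\sum_m|W(4^{-m}\xi)|^2=1$ prevents $W$ from vanishing on a whole line through the origin.

(ii) We have $\mathcal T_j(x)=R^2\int w(R(x-\gamma(t)))g(t)\,dt$, which gives the $L^1$ bound. If $\gamma(t_0)$ is a point of $S$ nearest to $x$, then (5) gives $2|x-\gamma(t)|\ge|\gamma(t)-\gamma(t_0)|\gtrsim\operatorname{dist}(t,t_0)$. Hence $|\mathcal T_j(x)|\lesssim R^2\int_{\mathbb R}(1+R|s|)^{-2}ds\lesssim R$.

(iii) The same formula for $\mathcal T_j$ gives
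$$\|P_j\mathcal T_j\|_{L^1}\le\iint|w(y)|\,|g(t)|\,\mathbb 1_{\{|\gamma_2(t)+y_2/R|\le h_j\}}\,dy\,dt .$$
The indicator tends to $0$ for every $y$ and every $t\notin Z$, so the integral tends to $0$. Thus $\|P_j\mathcal T_j\|_2^2\le\|\mathcal T_j\|_\infty\|P_j\mathcal T_j\|_{L^1}=o(4^j)$. $\square$

The next two lemmas hold for any Parseval frame. From now on we write $c=F^*\mathcal T_j$.

**Lemma 2.** *Suppose that $c\in\ell^1$. Then a minimizer $R_j^\ell$ exists. For any minimizer, $e=R_j^\ell-\mathcal T_j$ satisfies $e=P_je$, the sequence $d=F^*e$ lies in $\ell^1$, and for every index set $\Gamma$,*
$$\|e\|_2\le\|d\|_1\le2\|\mathbb 1_\Gamma d\|_1+2\|\mathbb 1_{\Gamma^c}c\|_1 .$$

*Proof.* Since $\mathcal T_j$ is admissible, a minimizing sequence is bounded in $L^2$. A weak limit point is admissible, and it is a minimizer by Fatou's lemma.

The constraint gives $e=P_je$. Minimality gives $\|c+d\|_1\le\|c\|_1$, so $d\in\ell^1$ and
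$$\|c\|_1\ge\|c+d\|_1\ge\|\mathbb 1_\Gamma c\|_1-\|\mathbb 1_\Gamma d\|_1+\|\mathbb 1_{\Gamma^c}d\|_1-\|\mathbb 1_{\Gamma^c}c\|_1 .$$
Therefore $\|\mathbb 1_{\Gamma^c}d\|_1\le\|\mathbb 1_\Gamma d\|_1+2\|\mathbb 1_{\Gamma^c}c\|_1$. Add $\|\mathbb 1_\Gamma d\|_1$ to both sides. $\square$

**Lemma 3.** *If $c\in\ell^1$, both thresholding outputs satisfy*
$$\|R_j^\tau-\mathcal T_j\|_2^2\le2\sigma_j\|c\|_1+\|P_j\mathcal T_j\|_2^2 .$$

*Proof.* Let $q=F^*P_j\mathcal T_j$, so that $F^*f_j=c-q$. The error $\mathcal T_j-R_j^\tau$ is either $F(\mathbb 1_{I_j^c}c)$ or $F(\mathbb 1_{I_j^c}c+\mathbb 1_{I_j}q)$. For $\lambda\notin I_j$ we have $|c_\lambda|\le\sigma_j+|q_\lambda|$. Multiplying by $2|c_\lambda|$ and using $2|c_\lambda q_\lambda|\le|c_\lambda|^2+|q_\lambda|^2$, we get $|c_\lambda|^2\le2\sigma_j|c_\lambda|+|q_\lambda|^2$. Sum over $\lambda\notin I_j$, add $\|\mathbb 1_{I_j}q\|_2^2$, and recall that $F$ is a contraction. $\square$

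## 4. Recovery with wavelets

By (1), $\sum_{\lambda\in\Lambda_j}|\phi_\lambda(x)|\lesssim4^j$ for all $x$. Consequently
$$\sum_{\lambda\in\Lambda_j}|\langle u,\phi_\lambda\rangle|\lesssim4^j\|u\|_{L^1}\qquad\text{for all }u\in L^1. \tag{7}$$
With Lemma 1(ii), this gives $\|c\|_1\lesssim4^j$.

### 4.1. Proof of Theorem 1 ($\ell^1$ minimization)

At every scale $m$ and position $k$,
$$\|P_j\phi_{m,k}\|_{L^1}=\int_{-h_j}^{h_j}\int_{\mathbb R}|w(y_1,4^mx_2+k_2)|\,dy_1\,dx_2\lesssim h_j .$$
With $e$ and $d$ as in Lemma 2, we have $e=P_jFd=\sum_\lambda d_\lambda P_j\phi_\lambda$, so $\|e\|_{L^1}\lesssim h_j\|d\|_1$. Apply Lemma 2 with $\Gamma=\Lambda_j$, for which $\mathbb 1_{\Gamma^c}c=0$, and then use (7):
$$\|d\|_1\le2\|\mathbb 1_{\Lambda_j}d\|_1\le C4^jh_j\|d\|_1 .$$
If $C4^jh_j<1$, then $d=0$ and hence $e=0$. $\square$

### 4.2. Proof of Theorem 2 (thresholding)

We have $\sigma_j\|c\|_1\lesssim2^j$. Lemmas 3 and 1(iii) give $\|R_j^\tau-\mathcal T_j\|_2^2=o(4^j)$, and Lemma 1(i) completes the proof. $\square$

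## 5. Recovery with shearlets

Put $N=2^j$. The set $\Lambda_j$ contains $O(N)$ triples $(m,\nu,\ell)$. By (1)–(3), each triple contributes $O(N^{3/2})$ to $\sum_{\lambda\in\Lambda_j}|\psi_\lambda(x)|$. Lemma 1(ii) therefore gives the crude bound
$$\|c\|_1\lesssim N^{5/2}. \tag{8}$$

### 5.1. Proof of Theorem 3 ($\ell^1$ minimization)

For $\lambda\in\Lambda_j$ define
$$z_\lambda(t)=D_\lambda\gamma(t)+k,\qquad v_\lambda(t)=N^{-1}D_\lambda\gamma'(t),\qquad\omega_\lambda(t)=1+|z_\lambda(t)|+|v_\lambda(t)| .$$
Thus $\omega_\lambda(t)$ is small when $\psi_\lambda$ is located at $\gamma(t)$ and aligned with the curve there. We use two propositions, which are proved in Section 5.1.1.

**Proposition 1.** *For all $t$, all $\lambda\in\Lambda_j$ and every $n$,*
$$\text{(a)}\quad\sum_{\mu\in\Lambda_j}\omega_\mu(t)^{-5}\lesssim1,\qquad\qquad\text{(b)}\quad|c_\lambda|\lesssim N^{3/2}\int\omega_\lambda(t')^{-n}\,dt' .$$

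**Proposition 2.** *There is a constant $C_0$ with the following property. If $\lambda\in\Lambda_j$, $\omega_\lambda(t)\le N^{1/4}$, and $|D_\lambda y+k|\le N^{1/4}$ for some $y\in\mathcal M_j$, then $\rho(t)\le C_0(h_j^{1/2}+N^{-3/4})$.*

Define the exceptional part of the curve and the cluster by
$$E=\{t:\rho(t)\le C_0(h_j^{1/2}+N^{-3/4})\},\qquad\Gamma=\{\lambda\in\Lambda_j:\ \omega_\lambda(t)\le N^{1/4}\text{ for some }t\notin E\}.$$
Since $Z$ is finite, $|E|\lesssim h_j^{1/2}+N^{-3/4}$. By (8), Lemma 2 applies, and we estimate its two terms.

*Outside the cluster.* If $\lambda\in\Lambda_j\setminus\Gamma$ and $t\notin E$, then $\omega_\lambda(t)^{-8}\le N^{-3/4}\omega_\lambda(t)^{-5}$. Proposition 1 with $n=8$ gives
$$\|\mathbb 1_{\Gamma^c}c\|_1\lesssim N^{3/2}\int\sum_{\lambda\in\Lambda_j\setminus\Gamma}\omega_\lambda(t)^{-8}\,dt\lesssim N^{3/2}\big(|E|+N^{-3/4}\big). \tag{9}$$

*Inside the cluster.* If $\lambda\in\Gamma$, then $|k|\lesssim N^2$ by (2), so $\#\Gamma\lesssim N^5$. By Proposition 2, $|D_\lambda y+k|>N^{1/4}$ for every $y\in\mathcal M_j$. Hence (3) and (1) give
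$$\|P_j\psi_\lambda\|_2^2\le\int_{|x|>N^{1/4}}|\check a_\lambda(x)|^2\,dx\lesssim N^{-12}.$$
Since $d_\lambda=\langle e,P_j\psi_\lambda\rangle$, the Cauchy–Schwarz inequality yields
$$\|\mathbb 1_\Gamma d\|_1\lesssim N^5N^{-6}\|e\|_2\le N^{-1}\|d\|_1 .$$

For large $j$, this term can be absorbed into $\|d\|_1$ in Lemma 2. Then (9) gives
$$\|R_j^\ell-\mathcal T_j\|_2\lesssim N^{3/2}\big(h_j^{1/2}+N^{-3/4}\big).$$
Dividing by $\|\mathcal T_j\|_2\simeq N$ proves the theorem. $\square$

#### 5.1.1. Proofs of Propositions 1 and 2

We write $D=D_\lambda$, $z=z_\lambda(t)$, $v=v_\lambda(t)$, $\omega=\omega_\lambda(t)$ and $\tau=\gamma'(t)$. In Proposition 1 we may assume $\nu=1$, since the case $\nu=2$ is obtained by interchanging the coordinates. Then
$$v=\kappa\,(2^m\tau_1+\ell\tau_2,\ \tau_2)^T\qquad\text{with }\tfrac12\le\kappa\le4 . \tag{10}$$

**Proof of Proposition 1(a).** We have $\omega^{-5}\le(1+|z|)^{-3}(1+|v|)^{-2}$, and the sum of the first factor over $k$ is $O(1)$. By (10), it remains to show that
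$$\sum_{|\ell|\le2^m}(1+|2^m\tau_1+\ell\tau_2|)^{-2}\lesssim1 .$$
If $|\tau_2|\ge\frac12$, the numbers $2^m\tau_1+\ell\tau_2$ are $\frac12$-separated, and the bound follows. Otherwise $|\tau_1|-|\tau_2|>\frac13$, so each of the $O(2^m)$ terms is $O(4^{-m})$. $\square$

**Proof of Proposition 1(b).** Put $b(\eta)=a_\lambda(\eta)\overline{W(4^{-j}\eta D)}$. Since $\|4^{-j}D\|\lesssim1$, these functions form a bounded family of bumps satisfying (4). Plancherel's theorem and the substitution $\xi=\eta D$ give
$$\overline{c_\lambda}=(\det D)^{1/2}\iint b(\eta)\,e^{2\pi i\eta(D\gamma(t)+k)}g(t)\,d\eta\,dt .$$
Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$. The integral is unchanged when $t$ is replaced by $t+s/N$, so we may make this replacement and average against $\chi(s)\,ds$. Write
$$D\gamma(t+s/N)+k=z+sv+r(s).$$
Then $r(0)=r'(0)=0$. For $p\ge2$ we have $r^{(p)}(s)=N^{-p}D\gamma^{(p)}(t+s/N)=O(1)$, because $\|D\|\lesssim N^2$. So the functions
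$$A(\eta,s)=b(\eta)\,\chi(s)\,g(t+s/N)\,e^{2\pi i\eta r(s)}$$
form a bounded family of bumps, uniformly in $j$, $\lambda$ and $t$, and
$$\overline{c_\lambda}=(\det D)^{1/2}\int J(t)\,dt,\qquad J(t)=\iint A(\eta,s)\,e^{2\pi i\eta(z+sv)}\,d\eta\,ds .$$
Since $(\det D)^{1/2}\simeq N^{3/2}$, it suffices to show that $|J(t)|\lesssim\omega^{-n}$.

If $|z|\ge2|v|$, then $1+|z+sv|\gtrsim\omega$ for $|s|\le1$, and we apply (1) to the integral in $\eta$.

If $|z|<2|v|$, then $\omega\lesssim1+|v|$. On the support of $A$, (4) and (10) give $|\eta v|\ge|v_1|/64-4$ and $|v_2|\le4$. Hence $1+|\eta v|\gtrsim\omega$, and we apply (1) to the integral in $s$. $\square$

**Proof of Proposition 2.** Put $x=y-\gamma(t)$ and $s=x\cdot\tau$. The hypotheses give $|Dx|\le2N^{1/4}$ and $|D\tau|\le N^{5/4}$. By (2),
$$|s|\le|x|\lesssim N^{-3/4},\qquad|x-s\tau|=|\det(\tau,x)|=\frac{|\det(D\tau,Dx)|}{\det D}\lesssim N^{-3/2}.$$
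Taylor's formula now gives $|y-\gamma(t+s)|\lesssim|x-s\tau|+s^2\lesssim N^{-3/2}$. Since $|y_2|\le h_j$, it follows that $|\gamma_2(t+s)|\lesssim h_j+N^{-3/2}$. By (6),
$$\rho(t)\le|s|+\rho(t+s)\lesssim h_j^{1/2}+N^{-3/4}.\qquad\square$$

**Remark 2.** If $S$ is not tangent to the line $x_2=0$, the zeros of $\gamma_2$ are simple and (6) improves to $\rho\lesssim|\gamma_2|$. Then $h_j^{1/2}$ may be replaced by $h_j$ in Proposition 2 and in the definition of $E$. In that case the same proof gives vanishing relative error for all $h_j=o(2^{-j/2})$.

### 5.2. Proof of Theorem 4 (thresholding)

By (8), $\sigma_j\|c\|_1\lesssim2^{3j/2}$. Lemmas 3 and 1(iii) give $\|R_j^\tau-\mathcal T_j\|_2^2=o(4^j)$, and Lemma 1(i) completes the proof. $\square$

## Appendix A. The shearlet windows

We verify (3) and (4) from the definitions in [8], which are also reproduced in [10, Section 1.2.2]. The construction uses a smooth function $V$ supported in $[-1,1]$, with $|V(u-1)|^2+|V(u)|^2+|V(u+1)|^2=1$ for $|u|\le1$, and with $V-1$ vanishing to infinite order at $0$. Let $m\ge1$.

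For $\nu=1$ and $|\ell|<2^m$,
$$\hat\psi_\lambda(\xi)=2^{-3m/2}\,W(4^{-m}\xi)\,V(2^m\xi_2/\xi_1-\ell)\,e^{2\pi i\xi D_\lambda^{-1}k}.$$
For $\nu=2$, the ratio $\xi_2/\xi_1$ is replaced by $\xi_1/\xi_2$, and the verification is symmetric. For $\ell=\pm2^m$, the prefactor is $2^{-(3m+1)/2}$, and one uses the ratio $\xi_2/\xi_1$ where $|\xi_2|\le|\xi_1|$ and the ratio $\xi_1/\xi_2$ elsewhere.

Substitute $\xi=\eta D^{(1)}_{m,\ell}$ and put $u=\eta_2/\eta_1$, so that $\xi_2/\xi_1=2^{-m}(\ell+u)$. The product of the two windows becomes
$$\tilde a(\eta)=W\big(\eta_1,\,2^{-m}(\ell\eta_1+\eta_2)\big)\,U(u).$$
Here $U=V$ if $|\ell|<2^m$. If $\ell=\pm2^m$, then
$$U(u)=V(u)\ \text{ for }\pm u\le0,\qquad U(u)=V\Big(\frac{-u}{1+2^{-m}|u|}\Big)\ \text{ for }\pm u>0 .$$
In every case $U$ is supported in $[-2,2]$ and is smooth, because $V-1$ is flat at $0$. Its derivatives are bounded uniformly in $m$.

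On the support of $\tilde a$ we thus have $|\eta_2|\le2|\eta_1|$ and $|2^{-m}(\ell\eta_1+\eta_2)|\le2|\eta_1|$. The support condition on $W$ then forces $\frac1{32}\le|\eta_1|\le\frac12$, so the functions $\tilde a$ form a bounded family of bumps. Now (3) and (4) hold with $a_\lambda=\tilde a$ if $|\ell|<2^m$, and with $a_\lambda(\eta)=\sqrt2\,\tilde a(2\eta)$ if $\ell=\pm2^m$.
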